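\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title{Diversity Order of Noisy Nanopore Channels with Geometric Duplication and Markov Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how quickly a nanopore channel recovers the information lost to noise as the mean number $\mu$ of samples per base grows. Durations are geometric, while the irreducible Markov source, its distinct levels and the Gaussian noise variance are fixed. For every such source with positive entropy and no self-loops, we find the exact leading term of the loss. It is a constant times either $\mu^{-g}(\ln\mu)^{g+1}$ or $\mu^{-g}$, where $g$ is the largest integer such that walks of at most $g$ steps in the source graph are determined by their ends. The levels and the noise affect only the constant, which is given by a hard alignment functional in the first case and a soft one in the second. For the same sources, we show that the jump-reliability bound of McBain and Viterbo overstates a loss of order $(\ln\mu)^2/\mu$ by an explicit factor between $1$ and $4/3$, and overstates the loss by an unbounded factor when $g\geq2$. Finally, for a pore holding $\tau$ bases, the largest $g$ attainable at a fixed source entropy of $h\in(0,\ln4)$ nats per base is asymptotic to $\tau\ln(4)/h$ as $\tau\to\infty$.
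\end{abstract}

\section{Introduction}

In DNA-based data storage, a strand can be read by drawing it through a nanopore and sampling the ionic current. The current is set by the $\tau$ bases inside the pore, and the strand rests in each position for a random number of samples. The noisy nanopore channel of McBain, Viterbo and Saunderson \cite{MVS22,MVS24} describes this by a Markov sequence of states, each of which is duplicated at random, mapped to a level and observed in Gaussian noise. Its coding theorem for Markov sources was proved in \cite{MSV24}.

McBain and Viterbo \cite{MV26} recently split the information rate of this channel into the rate of an auxiliary inter-symbol interference (ISI) channel and a segmentation penalty. They bounded the penalty through the jump distances between successive levels, found the resulting \emph{jump-reliability bound} to be numerically close to the true rate, and used it to compare fast and slow translocation. Slower translocation increases the mean number $\mu$ of samples per base. This raises the question studied here: \emph{how quickly does the information lost to noise vanish as $\mu$ grows, and which jump distances determine it?}

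Averaging $\mu$ samples suggests an exponentially small loss. However, a geometric duration is at most $\ln\mu$ with probability about $(\ln\mu)/\mu$, and so short a segment may be overlooked, much like a symbol sent in a deep fade. A few overlooked states do no harm if the source allows only one short route between their visible neighbours. We show that the loss is $\mu^{-g+o(1)}$, where $g$ is the least number of consecutive states that must be overlooked before an equally short or shorter route exists. We call this exponent the \emph{diversity order}, as for fading channels \cite{KH00}.

The closest earlier result is due to Rameshwar and Weinberger \cite{RW25}. They used change-point detection to show that rates near the noise-free capacity are achievable at high sampling rates, and they used the overlap between nanopore states to fill in erasures. For large $\mu$, the samples also form a hidden Markov process with rare transitions. Its filtering error was found by Khasminskii and Zeitouni \cite{KZ96}. Its entropy rate was studied, for finite output alphabets, by Nair, Ordentlich and Weissman \cite{NOW05} and by Peres and Quas \cite{PQ11}. The latter estimates have precision $O(1/\mu)$ per sample, which is $O(1)$ per base, whereas the quantities considered here tend to zero per base. We are not aware of an earlier determination of their order.

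Our contributions are the following. The first three concern $\mu\to\infty$ with the source, the distinct levels and the noise variance fixed, and exclude sources whose graph is a single cycle.
\begin{itemize}
\item We find the leading term of the loss, including its constant, for every irreducible Markov source without self-loops.
\item When self-loops are allowed, we find the loss up to $o((\ln\mu)^2/\mu)$. For uniform DNA inputs and $\tau\geq2$, its leading term involves only $30$ jump distances.
\item For sources without self-loops, we expand both terms of the decomposition in \cite{MV26}, and the jump-reliability bound, up to $o((\ln\mu)^2/\mu)$ per base.
\item We determine the trade-off between source entropy and diversity order for Markov sources on the nanopore state-space as $\tau\to\infty$.
\end{itemize}

Section~\ref{sec:functionals} defines the alignment functionals that give the constants, and Section~\ref{sec:channel} recalls the channel. Section~\ref{sec:clusters} computes the uncertainty about the presence of short segments. Section~\ref{sec:loss} proves the main theorems, Section~\ref{sec:bounds} treats the decomposition and the bound, and Section~\ref{sec:nanopore} specialises to nanopore sources.

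\subsection{Notation}
Information is measured in nats. We write $x^m=(x_1,\ldots,x_m)$ and $|k|=\sum_i k_i$. Intervals are intervals of integers, and $\|\cdot\|$ is the Euclidean norm. Throughout,
\[
p=1/\mu,\qquad L=\ln\mu .
\]
Positive constants $c,C$ do not depend on $\mu$ and may change between lines. Unless stated otherwise, asymptotic notation refers to $\mu\to\infty$ and is uniform in any durations and positions involved.

\section{Shortcuts and Local Alignment Functionals}\label{sec:functionals}

Fix an irreducible transition matrix $Q$ on a finite set $\Omega$ with $|\Omega|\geq2$, its stationary law $q_0$, an injective level mapping $f:\Omega\to\mathbb{R}$, and $\sigma>0$. Let $J(a,b)=|f(a)-f(b)|$ and $\delta=\min_{a\neq b}J(a,b)$.

The \emph{source graph} has an arc $a\to b$ when $a\neq b$ and $Q(a,b)>0$. The source is \emph{loop-free} if $Q(a,a)=0$ for all $a$. We assume throughout that the graph is not a single directed cycle. For a loop-free source, this means that the entropy rate $H(S)$ is positive. A walk $w=(w_0,\ldots,w_j)$ in the graph has length $j\geq0$ and weight $\pi(w)=q_0(w_0)\prod_{i=1}^jQ(w_{i-1},w_i)$.

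\begin{definition}[Geodetic order]
The graph is \emph{$g$-geodetic} \cite{Sil14} if, for all $a,b\in\Omega$, possibly equal, there is at most one walk of length at most $g$ from $a$ to $b$. Its \emph{geodetic order} is the largest such $g$.
\end{definition}

The geodetic order is finite and at least $1$. Fix any $g\geq1$ for which the graph is $g$-geodetic, not necessarily the largest, and let $\cW$ be the set of walks of length $g+1$. A \emph{shortcut} of $w\in\cW$ is a shorter walk with the same ends. It is unique if it exists, and we write its length as $g+1-r_w$. If there is none, put $r_w=0$. A closed walk has a shortcut of length zero, so $r_w=g+1$.

\begin{lemma}[Disjointness]\label{lem:disjoint}
If $w\in\cW$ and $v\neq w$ is a walk of length at most $g+1$ with the same ends, then none of $w_1,\ldots,w_g$ lies on $v$.
\end{lemma}
\begin{proof}
No closed walk has length between $1$ and $g$, so these states differ from both ends. If one of them is an interior state of $v$, it cuts each walk into two parts of length at most $g$. The corresponding parts coincide, and hence $v=w$.
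\end{proof}

A \emph{path} is a sequence of states $z_s$ indexed by sample time. It \emph{jumps} at $s$ if $z_s\neq z_{s-1}$, and its walk is obtained by merging repeated states. For $w\in\cW$ and $k\in\mathbb{N}_{\geq1}^g$, let $z^{w,k,t}$ be the path that stays in $w_0$ up to time $t$, spends $k_i$ samples in $w_i$ for $i=1,\ldots,g$, and then stays in $w_{g+1}$.

\subsection{Hard Alignment}
If $w\in\cW$ has shortcut $v$, define for $k\in[0,\infty)^g$
\begin{equation}
D_w(k)=\min_{0\leq j_1\leq\cdots\leq j_g\leq g+1-r_w}\ \sum_{i=1}^g k_i\,J(w_i,v_{j_i})^2,
\qquad V_w=\operatorname{vol}\{k:D_w(k)\leq1\}.
\end{equation}
This is the dynamic time warping (DTW) cost of explaining the interior of $w$ by its shortcut. Lemma~\ref{lem:disjoint} gives $D_w(k)\geq\delta^2|k|$, so $0<V_w<\infty$. For $\beta\in\{0,1\}$, put
\begin{equation}\label{eq:A}
A_{g,\beta}=\frac{(2\sigma^2)^g}{g+1}\sum_{w\in\cW:\,r_w>0}\pi(w)\,V_w\left(r_w^{\,g+1}-\beta\,\one\{w_0=w_{g+1}\}\right).
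\end{equation}
For $g=1$, in terms of three consecutive source states, this reads
\begin{equation}\label{eq:A1}
A_{1,\beta}=\sigma^2\,\E\left[\frac{(4-\beta)\one\{S_1=S_3\}+\one\{S_1\to S_3\}}{\min\{J(S_1,S_2),J(S_2,S_3)\}^2}\ ;\ S_1\neq S_2,\ S_2\neq S_3\right].
\end{equation}

\begin{lemma}[Cost of a shortcut]\label{lem:hard}
Let $w\in\cW$ have shortcut $v$, and let $z=z^{w,k,t}$. Every path $z'$ that follows a portion of $v$ during $(t,t+|k|]$ satisfies $\|f(z)-f(z')\|^2\geq D_w(k)$. Conversely, some path $\tilde z$ with walk $v$ and all jumps in $(t,t+|k|+g]$ satisfies $\|f(z)-f(\tilde z)\|^2\leq D_w(k)+C$.
\end{lemma}
\begin{proof}
Among the states used by $z'$ while $z$ is in $w_i$, let $v_{j_i}$ be nearest in level to $w_i$. The indices $j_i$ are nondecreasing, which proves the first claim. A minimiser in $D_w(k)$ gives nondecreasing jump times for $v$ in $[t+1,t+|k|+1]$. Delaying the $i$-th by $i-1$ makes them distinct and changes at most $g^2$ samples.
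\end{proof}

\subsection{Soft Alignment}
Suppose instead that no walk in $\cW$ has a shortcut. Let $y=f(z^{w,k,0})+N$, where the $N_s$ are independent $\mathrm{Normal}(0,\sigma^2)$ variables. For a finite interval $I\supseteq[0,|k|+1]$, and for $v$ ranging over the walks in $\cW$ with the same ends as $w$, define
\begin{equation}
\Xi_I(v)=\pi(v)\sum_{z\text{ on }I\text{ with walk }v}e^{-\|y_I-f(z)\|^2/2\sigma^2},
\qquad \zeta_I(w,k)=\ln\frac{\sum_v\Xi_I(v)}{\Xi_I(w)}.
\end{equation}
The sum over $z$ is the Soft-DTW sum of \cite{CB17,MV26} at temperature $2\sigma^2$.

\begin{lemma}[Infinite-interval limit]\label{lem:soft}
As both ends of $I$ recede, $\zeta_I(w,k)$ converges almost surely to a limit $\zeta(w,k)$. Moreover, $\sum_k\E[\sup_I\zeta_I(w,k)]<\infty$. The constant
\begin{equation}\label{eq:B}
B=\sum_{w\in\cW}\pi(w)\sum_{k\in\mathbb{N}_{\geq1}^g}\E[\zeta(w,k)]
\end{equation}
is finite, and is positive if $g$ is the geodetic order.
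\end{lemma}
\begin{proof}
Divide each Gaussian weight by that of $z^{w,k,0}$. A path $z$ then has a weight $\Lambda(z)$ that does not depend on $I$, with
\begin{equation}\label{eq:bhatt}
\E\sqrt{\Lambda(z)}=e^{-\|f(z)-f(z^{w,k,0})\|^2/8\sigma^2}.
\end{equation}
The states of $w$ are distinct. Hence a path with walk $w$ differs from $z^{w,k,0}$ in at least as many samples as the largest displacement of a jump. By Lemma~\ref{lem:disjoint}, $z^{v,k',t}$ with $v\neq w$ differs from it in at least $\max\{|k|,|k'|,|t|\}$ samples. Thus \eqref{eq:bhatt} is summable over $z$, and each normalised $\Xi_I(v)$ increases to a finite positive limit. Since $\ln(1+x)\leq\sqrt x$, we have $\zeta_I\leq C\sum_{v\neq w}\sum_{k',t}\sqrt{\Lambda(z^{v,k',t})}$, whose mean is also summable over $k$. If $g$ is the geodetic order, two walks in $\cW$ share their ends, so $B>0$.
\end{proof}

\section{Noisy Geometric Duplication Channels}\label{sec:channel}

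Let $S$ be the stationary chain with matrix $Q$. Each $S_i$ is repeated $K_i$ times, where the $K_i$ are independent and geometric on $\mathbb{N}_{\geq1}$ with mean $\mu$, and $T_m=K_1+\cdots+K_m$. The resulting path $Z$ is observed as $Y_t=f(Z_t)+N_t$. As in \cite{MV26}, a subscript $T$ denotes a rate per input symbol, for example
\[
I_T(S;Y)=\lim_{m\to\infty}\frac1m I(S^m;Y^{T_m}).
\]
The noiseless rate is $I_T(S;Z)$, which equals $H(S)$ for a loop-free source.

The decomposition \cite[Theorem 4]{MV26} is $I_T(S;Y)=\mu(I_{\rm ISI}-R_{\rm seg})$, where $\mu I_{\rm ISI}=I_T(Z;Y)$ and $\mu R_{\rm seg}=H(K)-H_T(K|Y,S)$. The jump-reliability bound \cite[Theorem 6]{MV26} is
\begin{equation}\label{eq:JR}
I_T(S;Y)\geq I_{\rm JR}:=\mu I_{\rm ISI}-H(K)+h_2,\qquad h_2=H(K_1\mid Y^{T_2},S_1,S_2).
\end{equation}

The path $Z$ is a stationary Markov chain with matrix $(1-p)I+pQ$, which we extend to all integer times. From any state and in either direction of time, its jumps are dominated by a Bernoulli($p$) process. By Lemma~\ref{lem:length} in the Appendix, we may compute conditional entropy rates on a long fixed time horizon and multiply by $\mu$. The horizon tends to infinity before $\mu$ does, so terms from its two ends are omitted. Our upper bounds hold for the limit superior and our lower bounds for the limit inferior.

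We repeatedly use $H(X|Y)\leq\E[-\ln\hat q(X|Y)]$, valid for any conditional law $\hat q$, and call the right side the cost of describing $X$. A walk of length $j$ can be described at cost $C(1+j)$.

\section{Uncertainty About Short Segments}\label{sec:clusters}

\subsection{Reconstruction Between Long Segments}
Let $\ell_0=\lceil C_0L\rceil$ and $\ell=(g+3)\ell_0$. Divide time into \emph{windows} $(i\ell_0,(i+1)\ell_0]$. A window \emph{declares} the first state $a$, in a fixed order, for which the average of $(Y_t-f(a))^2$ over the window is at most $\sigma^2+\delta^2/4$, if there is one. It \emph{fails} if it declares a state occupying at most half of it, or if $Z$ is constant on it and it declares nothing.

Given $Z$, the average has mean $\sigma^2$ if $a$ fills the window, and mean at least $\sigma^2+\delta^2/2$ if $a$ occupies at most half. Bernstein's inequality therefore bounds the conditional failure probability by $Ce^{-c\ell_0}$. We choose $C_0$ so that, for large $\mu$,
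\begin{equation}\label{eq:C0}
\PP(\text{a given window fails}\mid Z)\leq p^{g+10},\qquad \delta^2\ell_0\geq4\sigma^2(g+1)L.
\end{equation}

The \emph{mark} of a declaring window is the first time in it, if any, at which $Z$ is in the declared state. A \emph{link} consists of two successive declaring windows and all windows between them. A \emph{cluster} is a set of $g+1$ jumps that are at most $\ell$ samples apart.

\begin{lemma}[Links]\label{lem:links}
Let $j\in\{g,g+1\}$. Consider consecutive windows, none of which fails, in which no $j+1$ jumps are at most $\ell$ apart. Then any $g+2$ consecutive windows include a declaring one, and each link has at most $\ell$ samples and at most $j$ jumps. If $j=g$, the walk between successive marks is the unique shortest walk between the declared states.
\end{lemma}
\begin{proof}
A window that declares nothing contains a jump, and $g+2$ consecutive windows cannot all contain one. This gives the bounds on links. The last claim holds because the graph is $g$-geodetic.
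\end{proof}

\subsection{Entropy of a Cluster Indicator}
Consider a block $(0,n]$, where $L^2\leq n\leq2\mu$ and $n=\mu^{\beta+o(1)}$ with $\beta\in\{0,1\}$. Let $\cA$ be the event that it contains a cluster, so that $\PP(\cA)\leq Cnp^{g+1}L^g$. For $w\in\cW$, $|k|\leq\ell$ and $\ell\leq t\leq n-2\ell$, let $\cC_{w,k,t}$ be the event that $Z=z^{w,k,t}$ on $I_t=(t-\ell,t+2\ell]$. Then
\begin{equation}\label{eq:PC}
\PP(\cC_{w,k,t})=(1+o(1))\pi(w)p^{g+1}.
\end{equation}
These events nearly partition $\cA$. If $\cA$ occurs and none of them does, then a cluster lies within $O(L)$ of an end of the block or of a further jump. This has probability $O((p^{g+1}+np^{g+2})L^{g+1})=o(np^{g+1}L^g)$. Also, given one of them, the probability of a second cluster in the block is $o(1)$.

Put $\theta_w(k)=0$ if $r_w=0$, and otherwise
\begin{equation}
\theta_w(k)=\min\left\{\Big(r_w-\frac{D_w(k)}{2\sigma^2L}\Big)_+,\ g+1-\beta\right\}.
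\end{equation}
By \eqref{eq:C0}, $\theta_w(k)>0$ implies $|k|<\ell_0/2$. Since $D_w$ is homogeneous of degree one,
\[
\int\min\{(r_w-D_w(x))_+,g+1-\beta\}\,dx=V_w\int_0^{\min\{r_w,\,g+1-\beta\}}(r_w-s)^g\,ds .
\]
A Riemann sum with $x=k/(2\sigma^2L)$ now gives
\begin{equation}\label{eq:riemann}
\sum_{w\in\cW}\pi(w)\sum_k\theta_w(k)=(A_{g,\beta}+o(1))L^g .
\end{equation}
The idea of the next lemma is that, on $\cC_{w,k,t}$, the receiver assigns probability about $\mu^{-\theta_w(k)}$ to the presence of a cluster.

\begin{lemma}[Cluster entropy]\label{lem:cluster}
\begin{enumerate}
\item[(a)] $H(\one_{\cA}\mid Y^n)\leq(A_{g,\beta}+o(1))\,np^{g+1}L^{g+1}$.
\item[(b)] Let $\cE$ be an event with $\PP(\cE)\leq np^{g+1}\mu^{o(1)}$, such that $\PP(\cE\mid\cC_{w,k,t})\to1$ uniformly over the triples with $\theta_w(k)>0$. Then
\[
H(\one_{\cE}\mid Y^n,Z_0,Z_n)\geq(A_{g,\beta}-o(1))\,np^{g+1}L^{g+1}.
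\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F_{w,k,t}$ be the event that the sum of $Y-f(z^{w,k,t})$ over every subinterval of $I_t$ has magnitude at most $L^{2/3}$, and let $F_{w,k}=\bigcup_tF_{w,k,t}$. Gaussian tail bounds give $\PP(F_{w,k,t}\mid\cC_{w,k,t})\to1$.

We bound $\PP(F_{w,k,t})$ by conditioning on the path $z'$ of $Z$ on $I_t$. Paths with more than $g$ jumps have total probability at most $p^{g+1}\mu^{o(1)}$. There are $\mu^{o(1)}$ other paths. For each of them, $\Delta=f(z')-f(z^{w,k,t})$ has boundedly many constant pieces, so $F_{w,k,t}$ forces $\|\Delta\|^2+\langle N,\Delta\rangle\leq CL^{2/3}$. Hence
\[
\PP(F_{w,k,t}\mid z')\leq\mu^{o(1)}e^{-\|\Delta\|^2/2\sigma^2}.
\]
If $z'$ avoids $w_0$ in the first $\ell$ samples, or avoids $w_{g+1}$ in the last $\ell$, then the exponential is at most $p^{g+1}$ by \eqref{eq:C0}. Otherwise, $z'$ follows a shortcut of $w$ between two such visits. It then has at least $g+1-r_w$ jumps, and $\|\Delta\|^2\geq D_w(k)$ by Lemma~\ref{lem:hard}. Summing over $z'$ and $t$, and also using $\PP(F_{w,k})\leq1$, we obtain
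\begin{equation}\label{eq:F}
\PP(F_{w,k})\leq np^{g+1}\mu^{\theta_w(k)+o(1)}.
\end{equation}

Fix $\epsilon>0$, and assign to $\cA$ the conditional probability
\[
\hat q=\mu^{-\epsilon}\max\Big\{p^{g+1},\ \max_{w,k}\mu^{-\theta_w(k)}\one_{F_{w,k}}\Big\}.
\]
For large $\mu$ we have $\hat q\leq1/2$, so the entropy is at most $\E[-\one_{\cA}\ln\hat q]+2\E[\hat q]$. By \eqref{eq:F}, $\E[\hat q]=o(np^{g+1})$. We have $-\ln\hat q\leq(\theta_w(k)+\epsilon)L$ on $\cC_{w,k,t}\cap F_{w,k}$. The rest of $\cA$ has probability $o(np^{g+1}L^g)$, and there $-\ln\hat q\leq CL$. Equations \eqref{eq:PC} and \eqref{eq:riemann} give the coefficient $A_{g,\beta}+C\epsilon+o(1)$, and $\epsilon$ is arbitrary.

(b) Fix $\epsilon>0$ and $(w,k)$ with $\theta=\theta_w(k)>0$. Write $r=r_w$ and $\cC_t=\cC_{w,k,t}$. By Markov's inequality, the event
\[
F=\{\PP(\cE\mid Y^n,Z_0,Z_n)\geq\mu^{-\theta+2\epsilon}\}
\]
has probability at most $np^{g+1}\mu^{\theta-2\epsilon+o(1)}$. We claim that
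\begin{equation}\label{eq:claim}
\sum_t\PP(\cC_t\cap F)=o(np^{g+1}).
\end{equation}

Let $\tilde z^t$ be the shortcut path of Lemma~\ref{lem:hard}, chosen for $t=0$ and then translated. Let $\tilde\cC_t$ be the event that $Z=\tilde z^t$ on $I_t$. With $\Delta_t=f(z^{w,k,t})-f(\tilde z^t)$, define
\[
\Lambda_t(y)=\exp\frac{\langle y-f(\tilde z^t),\Delta_t\rangle-\|\Delta_t\|^2/2}{\sigma^2},
\qquad \Sigma(z,y)=\sum_s\one\{z=\tilde z^s\text{ on }I_s\}\,\Lambda_s(y).
\]
On $\cC_t$, let $Z'$ be $Z$ with its portion on $I_t$ replaced by $\tilde z^t$. The two portions have the same end states, so the Markov property gives, for every $\varphi\geq0$,
\[
\E[\varphi(Z',Y);\cC_t]=\frac{\PP(\cC_t)}{\PP(\tilde\cC_t)}\,\E[\varphi(Z,Y)\Lambda_t(Y);\tilde\cC_t].
\]
The ratio is at most $Cp^r$, and the replacement leaves $Z_0,Z_n$ unchanged. Summing over $t$, with $M=\mu^{r-\theta+\epsilon}$, gives
\[
\sum_t\PP\big(\cC_t\cap F\cap\{\Sigma(Z',Y)\leq M\}\big)\leq Cp^r\,\E\big[\Sigma(Z,Y);\,F,\ \Sigma(Z,Y)\leq M\big]\leq Cp^rM\,\PP(F)=o(np^{g+1}).
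\]

It remains to show that $\Sigma(Z',Y)\leq M$ with probability $1-o(1)$ given $\cC_t$. On this event, $Y=f(Z')+\Delta_t+N$. A nonzero term with $|s-t|\leq3\ell$ has
\[
\sigma^2\ln\Lambda_s=\langle\Delta_t,\Delta_s\rangle-\tfrac12\|\Delta_s\|^2+\langle N,\Delta_s\rangle\leq\tfrac12D_w(k)+C+\langle N,\Delta_s\rangle
\]
by Cauchy--Schwarz. There are $O(L)$ such terms, and each noise term has variance $O(L)$. Their sum is thus at most $\mu^{r-\theta+o(1)}$ with probability $1-o(1)$. For $|s-t|>3\ell$, the indicator is one with probability at most $p^{g+1-r}$, and then $\Lambda_s$ has mean one given $Z$. These terms have total mean at most $np^{g+1-r}\leq\mu^{r-\theta+o(1)}$. Markov's inequality proves \eqref{eq:claim}.

Finally, the entropy in (b) is at least $\E[-\one_{\cE}\ln\PP(\cE\mid Y^n,Z_0,Z_n)]$. Restrict this expectation to the disjoint events on which $\cC_{w,k,t}\cap\cE$ occurs, there is no second cluster, and the corresponding $F$ does not occur. The integrand there is at least $(\theta_w(k)-2\epsilon)L$. Now apply \eqref{eq:PC}, \eqref{eq:claim} and \eqref{eq:riemann}, and let $\epsilon\to0$.
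\end{proof}

\section{Information Rate at Large Mean Duration}\label{sec:loss}

We can now state the main results. The standing assumptions of Section~\ref{sec:functionals} apply, and $Q$, $f$ and $\sigma$ are fixed.

\begin{theorem}[Diversity order]\label{thm:main}
Let the source be loop-free with geodetic order $g$.
\begin{enumerate}
\item[(a)] If some walk of length $g+1$ has a shortcut, then $A_{g,1}>0$ and
\[
H(S)-I_T(S;Y)=(A_{g,1}+o(1))\,\frac{(\ln\mu)^{g+1}}{\mu^g}.
\]
\item[(b)] Otherwise, with $B\in(0,\infty)$ given by \eqref{eq:B},
\[
H(S)-I_T(S;Y)=\frac{B+o(1)}{\mu^g}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sources with self-loops]\label{thm:loops}
Whether or not the source is loop-free, with $A_{1,1}\geq0$ given by \eqref{eq:A1},
\[
I_T(S;Z)-I_T(S;Y)=(A_{1,1}+o(1))\,\frac{(\ln\mu)^2}{\mu}.
\]
\end{theorem}

In case (a), the receiver prefers the shortcut by a power of $\mu$, so durations of order $\ln\mu$ are needed to reveal the longer walk. This gives $g$ logarithms, and the cost of each mistake gives one more. In case (b), the competing walks have comparable prior weights, and only bounded durations matter.

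Let $W$ be the walk of $Z$, which equals $S$ for a loop-free source. We first prove that, for any $g$-geodetic graph and with self-loops allowed,
\begin{equation}\label{eq:walk}
H_T(W|Y)=(A_{g,1}+o(1))\,p^gL^{g+1}.
\end{equation}

\subsection{Proof of \eqref{eq:walk} and Theorem~\ref{thm:main}(a)}\label{sec:proofa}
Use blocks $(jn,(j+1)n]$ with $n=\ell_0\lceil\mu/\ell_0\rceil$. There are $1+o(1)$ blocks per input symbol, and $\beta=1$.

\emph{Upper bound.} Let $t_j$ be the first mark in the first $g+2$ windows of block $j$, or $jn$ if there is none. Let $W'_j$ be the walk of $Z$ on $[t_j,t_{j+1}]$. These walks concatenate to $W$. Set the flag $\chi_j$ to one if the extended block $(jn,(j+1)n+\ell]$ contains a cluster or a failed window, and to zero otherwise.

Lemma~\ref{lem:cluster}(a) and \eqref{eq:C0} give $H(\chi_j|Y)\leq(A_{g,1}+o(1))p^gL^{g+1}$. If $\chi_j=0$, then $Y$ determines $W'_j$ by Lemma~\ref{lem:links}. Otherwise, we describe $W'_j$ in full. Let $\nu_j$ count the jumps in the extended block. Domination by a Bernoulli process and a union bound over clusters give
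\begin{equation}\label{eq:flagged}
\E[(1+\nu_j)\chi_j]\leq Cnp^{g+1}L^g .
\end{equation}
Thus $U=(\chi_j,W'_j)_j$ satisfies
\begin{equation}\label{eq:U}
H_T(W|Y)\leq H_T(U|Y)\leq(A_{g,1}+o(1))\,p^gL^{g+1}.
\end{equation}

\emph{Lower bound.} Reveal $G=(Z_{jn})_j$, and let $W_j$ be the walk of $Z$ on $[jn,(j+1)n]$. The blocks are independent given $G$, so
\begin{equation}\label{eq:split}
H(W|Y)\geq H(W|Y,G)=\sum_jH(W_j|Y,G)-\sum_jH(W_j\mid W,(W_i)_{i<j},Y,G).
\end{equation}
Form $\hat W_j$ by joining $Z_{jn}$, the states declared in block $j$, and $Z_{(j+1)n}$ by shortest walks, with fixed tie-breaking. Let $\cE_j=\{\hat W_j\neq W_j\}$. Lemma~\ref{lem:links}, which also bounds the stretches before the first mark and after the last, shows that $\cE_j$ requires a cluster or a failure. Its probability, even given all earlier blocks, is therefore at most $\eta=Cp^gL^g$.

Suppose that $\cC_{w,k,t}$ occurs with $\theta_w(k)>0$ and no window fails. Since $|k|<\ell_0/2$, no mark lies in $(t,t+|k|]$. Replacing $w$ by its shortcut gives a shorter walk through the same declared states, so $\cE_j$ occurs. Lemma~\ref{lem:cluster}(b) now bounds each term of the first sum in \eqref{eq:split} below by $(A_{g,1}-o(1))p^gL^{g+1}$.

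For the second sum, let $b=\lceil L^2\rceil$. The conditioning determines the walk $W_jW_{j+1}\cdots$. Raise an \emph{alarm} if $\hat W_j\cdots\hat W_{j+b}$ is not a prefix of it. An alarm has probability at most $(b+1)\eta$.

Suppose that $\cE_j$ occurs without an alarm, a failure in block $j$, or an error in the next $b$ blocks. With $X=W_{j+1}\cdots W_{j+b}$, both $\hat W_jX$ and $W_jX$ are prefixes of one walk. Also, $\hat W_j$ is no longer than $W_j$ and differs from it. Hence $X$ has a period between $1$ and the length of $W_j$. For some $c_0>0$, except with probability $Ce^{-cb}$, the length of $X$ is at least $2c_0b$ and that of $W_j$ is at most $c_0b$. Since the graph is not a cycle, every $|\Omega|$ steps meet a state with two successors. A prescribed continuation of $\lfloor c_0b\rfloor$ steps thus has probability at most $Ce^{-cb}$. A union bound over periods gives
\[
\eta':=\PP(\cE_j,\text{ no alarm})\leq b\eta^2+Cp^{g+9}+Cbe^{-cb}.
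\]
The entropy of $\one_{\cE_j}$ given the alarm indicator is at most $\eta\ln(e(b+1))+\eta'\ln(e/\eta')=O(p^gL^g\ln L)$. Describing $W_j$ on $\cE_j$ costs $O(p^gL^g)$, as in \eqref{eq:flagged}. Each term of the second sum is therefore $o(p^gL^{g+1})$. This proves \eqref{eq:walk} and Theorem~\ref{thm:main}(a).

\subsection{Proof of Theorem~\ref{thm:main}(b)}
For the upper bound, use the same walks $W'_j$. Flag an extended block only if it contains a failure or $g+2$ jumps at most $\ell$ apart. The flags and the flagged walks cost $p^{g+1}\mu^{o(1)}$ per symbol. Elsewhere, each link has at most $g+1$ jumps by Lemma~\ref{lem:links}.

If the declared states of such a link are joined by a walk of length at most $g$, then that is the walk between the marks, because there are no shortcuts. Otherwise, $Z$ equals some $z^{w,k,t}$ on the link $I$, with more than $\ell_0/2$ samples in each end state. We describe $w$ using probabilities proportional to $\Xi_I$, computed from $Y$. The cost is at most the supremum of $\zeta_{I'}(w,k)$ over all intervals $I'$ with these margins, evaluated on the translated noise. This bound is nonnegative and does not depend on the choice of link. The noise is independent of $Z$, and consecutive jumps of type $(w,k)$ occur at rate at most $\pi(w)p^g$ per symbol. Lemma~\ref{lem:soft} and dominated convergence bound the total cost by $(B+o(1))p^g$.

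For the lower bound, take blocks of a fixed length $n$. Reveal their end states and their numbers of jumps. The input then determines the walk in each block, and the blocks are conditionally independent. Keep only the entropy from blocks with $g+1$ jumps. In such a block, the posterior of the walk is proportional to $\Xi_I$, where $I$ is the block together with its left endpoint. Therefore
\[
\liminf_{\mu\to\infty}\mu^g\big(H(S)-I_T(S;Y)\big)\geq\sum_{w\in\cW}\pi(w)\sum_k\frac1n\sum_{t=0}^{n-|k|-1}\E[\zeta_{[-t,\,n-t]}(w,k)].
\]
By Lemma~\ref{lem:soft}, the right side tends to $B$ as $n\to\infty$.

\subsection{Proof of Theorem~\ref{thm:loops}}
Take $g=1$. The loss is $H_T(S|Y)-H_T(S|Z)=I_T(S;Z|Y)$. Since $W$ is a function of $S$ and also of $Z$, the loss is at least $H_T(W|Y)$, and \eqref{eq:walk} gives the lower bound.

For the upper bound, describe $U$ at the cost in \eqref{eq:U}. It remains to describe the number of self-loop steps in each run of $Z$. Given $(Z,Y)$, these numbers are independent. For a run of $d+1$ samples in state $a$, the law is $\mathrm{Bin}(d,\lambda)$ with $\lambda=pQ(a,a)/(1-p+pQ(a,a))\leq p$.

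The pair $(U,Y)$ locates every jump within an extended block, and within a link if that block is unflagged. It therefore gives an estimate $\hat d\geq d+1$ with $\hat d-d\leq3n$. If both ends of the run are unflagged, then $\hat d-d\leq2\ell+1$. Describe the count using $\mathrm{Poi}(\lambda\hat d)$. The excess over its entropy given $Z$ is the relative entropy
\[
\mathrm{KL}\big(\mathrm{Bin}(d,\lambda)\,\|\,\mathrm{Poi}(\lambda d)\big)+\mathrm{KL}\big(\mathrm{Poi}(\lambda d)\,\|\,\mathrm{Poi}(\lambda\hat d)\big)\leq d\lambda^2+\lambda\frac{(\hat d-d)^2}{\hat d}.
\]
Here we used $\mathrm{KL}(\mathrm{Ber}(\lambda)\|\mathrm{Poi}(\lambda))\leq\lambda^2$, data processing, and $\ln x\leq x-1$. The first term contributes $O(p)$ per symbol. For runs with unflagged ends, the second contributes $O(p^2L^3)$, since $\E[1/(d+1)]=O(pL)$. For the other runs it is $O(1)$, and they occur at rate $O(pL)$ by \eqref{eq:flagged}. The total excess is $o(pL^2)$, as required.

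\section{The Decomposition and the Jump-Reliability Bound}\label{sec:bounds}

Let $(X_t)_{t\in\mathbb{Z}}$ be a two-sided random walk with standard Gaussian steps and $X_0=0$, independent of the source and the durations. With $x=J(S_1,S_2)/\sigma$, the entropy of an isolated segment boundary is
\[
h_\infty=\E\Big[\ln\sum_{t\in\mathbb{Z}}e^{xX_t-x^2|t|/2}\Big].
\]

\begin{theorem}[Expansion of the decomposition]\label{thm:decomp}
For a loop-free source,
\begin{align}
\mu I_{\rm ISI}&=H(S)+H(K)-h_\infty-(A_{1,0}+o(1))L^2/\mu,\label{eq:ISI}\\
\mu R_{\rm seg}&=H(K)-h_\infty-(A_{1,0}-A_{1,1}+o(1))L^2/\mu,\label{eq:seg}\\
I_{\rm JR}&=H(S)-(A_{1,0}+o(1))L^2/\mu.\label{eq:JRexp}
\end{align}
If the geodetic order is at least $2$, then $I_T(S;Y)-I_{\rm JR}\geq c/\mu$ for large $\mu$.
\end{theorem}

The full distribution of jump distances enters through $h_\infty$, which cancels between the two terms. If $A_{1,1}>0$, the ratio $(H(S)-I_{\rm JR})/(H(S)-I_T(S;Y))$ tends to $A_{1,0}/A_{1,1}\in[1,4/3]$. By \eqref{eq:A1}, the limit is one exactly when the graph has no cycle of length two. If the geodetic order is at least $2$, the ratio tends to infinity.

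\begin{proof}
The quantity $h_2$ in \eqref{eq:JR} is $h_\infty$ with the sum restricted to $-K_1<t<K_2$. The term at $t=0$ is one, and the square root of the term at $t$ has conditional mean $e^{-x^2|t|/8}$. Hence
\begin{equation}\label{eq:h2}
0\leq h_\infty-h_2\leq C\,\E[e^{-cK_1}]=O(p).
\end{equation}
We show that
\begin{equation}\label{eq:ZY}
H_T(Z|Y)=h_\infty+(A_{1,0}+o(1))pL^2 .
\end{equation}
Take $g=1$ and short blocks of length $n=\ell_0\lceil L^2\rceil$, so that $\beta=0$. There are $\mu/n$ blocks per symbol.

For the upper bound, use the flags of Section~\ref{sec:proofa}. They cost $(A_{1,0}+o(1))pL^2$ per symbol by Lemma~\ref{lem:cluster}(a). Describe the whole path on each flagged extended block, at cost $C(1+\nu_j)\ln n$. The bound \eqref{eq:flagged} still applies, so this adds $O(pL\ln L)$ per symbol. Each remaining jump is the only one in a link with distinct declared states. Describe its time using probabilities proportional to the Gaussian likelihood on that link. The cost is a truncation of the logarithm defining $h_\infty$. Removing the truncation, and charging every jump, bounds the mean cost by $h_\infty$.

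For the lower bound, let $\chi'$ list the cluster indicators of the blocks. Then $H(Z|Y)=H(\chi'|Y)+H(Z|\chi',Y)$. Revealing the end states and applying Lemma~\ref{lem:cluster}(b) with $\cE=\cA$ bounds the first term below by $(A_{1,0}-o(1))pL^2$ per symbol. Apply the chain rule over jumps to the second term. Condition each jump time also on the walk, on all other jump times, and on whether both adjacent segments are longer than $\ell$. When they are, $\chi'$ gives no further information about this jump. By memorylessness of the durations, each jump contributes at least $(1-p)^{2\ell}h_2=h_\infty-O(pL)$. This proves \eqref{eq:ZY}.

Since $\mu I_{\rm ISI}=H(S)+H(K)-H_T(Z|Y)$, we obtain \eqref{eq:ISI}. Theorem~\ref{thm:loops} then gives \eqref{eq:seg}, while \eqref{eq:JR} and \eqref{eq:h2} give \eqref{eq:JRexp}.

For the last claim, reveal $T_{i+2}$ in the $i$-th term of the chain rule for $H_T(K|Y,S)$. This gives
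\[
I_T(S;Y)-I_{\rm JR}=H_T(K|Y,S)-h_2\geq I(T_1;T_2\mid Y^{T_3},S^3).
\]
Let $(T'_1,T'_2)$ be a conditionally independent copy of $(T_1,T_2)$ given $(Y^{T_3},S^3)$. The joint posterior is supported on $\{t_1<t_2\}$, so the mutual information is at least $\PP(T'_1\geq T_2)$. With probability $p(1-p)$ we have $K_2=1$ and $K_3\geq2$. The segmentation $(T_1+1,T_2+1)$ is then admissible and has first boundary $T_2$. It differs from the truth in two samples, so its mean log-likelihood ratio is at least $-C$. The states $S_1,S_2,S_3$ are distinct because the graph is $2$-geodetic. As in \eqref{eq:bhatt}, the logarithm of the sum of all likelihood ratios therefore has mean at most $C$. By Jensen's inequality, the shifted segmentation has mean posterior probability at least $c$. Thus $\PP(T'_1\geq T_2)\geq cp$.
\end{proof}

\begin{remark}[A consistency check]
For a symmetric two-state chain with levels $\pm1$ in continuous time, Wonham's filter \cite{Won65,GSV05} gives the information per transition as $\mathsf K_0(u)/(u\mathsf K_0(u)+u\mathsf K_1(u))$. Here $u=\sigma^2/\mu$ and $\mathsf K_0,\mathsf K_1$ are modified Bessel functions. The first vanishing term of this expression is $-u\ln^2u$. Although that model lies outside our assumptions, this agrees with the coefficient $4\sigma^2/J^2$ given by \eqref{eq:A1} and \eqref{eq:ISI}.
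\end{remark}

\begin{remark}[Larger jumps can lower the rate]
The constant \eqref{eq:A1} is nonincreasing in each jump distance, in line with the principle proposed in \cite{MV26}. This can fail at higher geodetic order. Take the loop-free source with cycles $0\to1\to2\to3\to0$ and $0\to4\to5\to6\to0$, for which $g=3$. The first cycle has $V_w=\frac16\prod_{i=1}^3J(0,i)^{-2}$, and $J(0,2)$ is not a jump distance. Put $f(2)=\epsilon$ and $f(s)=Ms$ otherwise. Given any other injective mapping, choosing $M$ large and then $\epsilon$ small makes every jump distance larger and also makes $A_{3,1}$ larger. The information rate is then smaller for all large $\mu$.
\end{remark}

\section{Nanopore Sources}\label{sec:nanopore}

Now let $\Omega\subseteq\{\mathsf A,\mathsf T,\mathsf C,\mathsf G\}^\tau$ with $\tau\geq2$, where each transition shifts in one base.

\subsection{Uniform and Homopolymer-Free Sources}
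We have $S_1=S_3\neq S_2$ only within a dinucleotide repeat. Write $J_{ab}=J(abab\cdots,baba\cdots)$ for its jump distance. An arc $S_1\to S_3$ requires the last $\tau-1$ bases of $S_1$ and $S_2$ to agree, so that $S_2$ is a homopolymer. For the i.i.d.\ uniform source evaluated in \cite{MV26}, Theorem~\ref{thm:loops} therefore holds with
\[
A_{1,1}=\frac{\sigma^2}{4^{\tau+2}}\Bigg(\sum_{\{a,b\}}\frac{6}{J_{ab}^2}+\sum_a\sum_{b,c\neq a}\frac{1}{\min\{J(ba^{\tau-1},a^\tau),\,J(a^\tau,a^{\tau-1}c)\}^2}\Bigg),
\]
where $\{a,b\}$ runs over the six pairs of distinct bases. Only $30$ jump distances appear.

If each base is instead uniform among the three that differ from its predecessor, the source is loop-free and
\[
I_T(S;Y)=\ln3-\Bigg(\frac{\sigma^2}{2\cdot3^\tau}\sum_{\{a,b\}}\frac1{J_{ab}^2}+o(1)\Bigg)\frac{(\ln\mu)^2}{\mu}.
\]
Here the jump-reliability bound overstates the loss by a factor tending to $4/3$.

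\subsection{Trade-off Between Entropy and Diversity}
Let $g(\tau,h)$ be the largest geodetic order of a loop-free irreducible Markov source on such a state-space with $H(S)\geq h$. Periodic sources are allowed. By Theorem~\ref{thm:main}, this is their best diversity order for every injective pore model.

\begin{theorem}[Entropy--diversity trade-off]\label{thm:tradeoff}
For fixed $0<h<\ln4$, we have $g(\tau,h)\leq\tau\ln(4)/h$ whenever such a source exists, and $g(\tau,h)/\tau\to\ln(4)/h$ as $\tau\to\infty$.
\end{theorem}

The upper bound is a Moore-type count. The construction combines a clock with a convolutional code, whose trade-off between rate and burst length is the one known for low-delay erasure codes \cite{MS04}.

\begin{proof}
In a $g$-geodetic graph, $(S_0,S_g)$ determines the intermediate states. Hence $gH(S)=H(S_g|S_0)\leq\tau\ln4$.

For the construction, fix a rational $\rho\in(h/\ln4,1)$. Let $\lambda=\lfloor\sqrt\tau\rfloor$ and $n=\lfloor\tau/\lambda\rfloor-1$. Let $\Pi$ be the least multiple of the denominator of $\rho$ exceeding $n/\rho$. Write the strand in words of $\lambda$ bases. With $u=\lceil\sqrt\lambda\rceil$, each word begins with $\mathsf A^u\mathsf C$, and has $\mathsf C$ at every $u$-th position thereafter and at its end. Thus $\mathsf A^u$ occurs only at the start of a word. A further $O(\ln\tau)$ positions of word $i$ record $i\bmod\Pi$. The remaining $(1-o(1))\lambda$ positions hold an element $x_i$ of a field $\mathbb F$ of the corresponding size.

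Call $i$ a \emph{check index} if $\lfloor(1-\rho)i\rfloor>\lfloor(1-\rho)(i-1)\rfloor$. At a check index, set $x_i=\sum_{j=1}^nc_{i,j}x_{i-j}$, with coefficients that are $\Pi$-periodic in $i$. Otherwise, draw $x_i$ uniformly. The last $\tau$ bases determine the time modulo $\Pi\lambda$ and the preceding $n$ words. This is therefore a loop-free Markov source on nanopore states. Restrict it to a closed communicating class. Its entropy is $(\rho-o(1))\ln4\geq h$ for large $\tau$.

A \emph{burst} is a sequence over $\mathbb F$ supported on $[i,i+s]$, nonzero at both ends and with no $n$ consecutive zeros inside, that satisfies all checks in $(i,i+s+n]$. There are at least $(1-\rho)(s+n)-1$ such checks, and each acts on a nonzero vector. Choose the coefficients in one period independently and uniformly. If $\rho(s+n)\leq n-3$, these checks have distinct indices modulo $\Pi$, and the expected number of bursts for a given $(i,s)$ is at most
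\[
|\mathbb F|^{\,s+1-(1-\rho)(s+n)+1}\leq1/|\mathbb F|.
\]
There are at most $\Pi^2<|\mathbb F|$ such pairs modulo the period. Some choice of coefficients therefore admits only bursts with $s+n>(n-3)/\rho$.

Consider two distinct walks with the same ends. If their lengths differ, the clock forces a difference of at least $\Pi\lambda$. Otherwise, extend them by a common past and future. The difference of their field sequences begins with a burst. Every differing base enters and leaves the pore during the walks, so their length is at least $(s-1)\lambda+\tau\geq(s+n)\lambda$. In both cases, the longer length is at least $\lambda(n-3)/\rho=(1-o(1))\tau/\rho$. Letting $\rho$ decrease to $h/\ln4$ completes the proof.
\end{proof}

\section{Conclusion}

For a fixed loop-free Markov source of positive entropy, the information lost to noise on the geometric duplication channel decays polynomially in the mean duration. The exponent is the geodetic order of the source graph, and the levels enter the leading term only along the shortest ambiguous walks. A pore holding $\tau$ bases supports an exponent of about $\tau\ln(4)/H(S)$. Once the exponent exceeds one, the jump-reliability bound does not capture it.

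These results are limits with the pore model and the noise fixed. We have not bounded the mean duration at which the leading terms become accurate, and it may be large when some levels are very close. The order of the loss for sources with self-loops and $A_{1,1}=0$ also remains open.

\appendices
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section{Fixed-Horizon Lemma}

\begin{lemma}\label{lem:length}
Let $X(u)$ be the input symbols begun by time $u$, the walk of $Z^u$, or $Z^u$ itself. Let $O(u)$ be $Y^u$ or $Z^u$. For fixed $\mu$ and $t=\lfloor m\mu\rfloor$, there is a constant $C_\mu$ such that
\[
\big|H(X(T_m)\mid O(T_m))-H(X(t)\mid O(t))\big|\leq C_\mu\sqrt m .
\]
\end{lemma}
\begin{proof}
Let $U$ list $T_m$ together with the states and segment boundaries at all times between $t$ and $T_m$. Then $H(U)\leq C(1+\E|T_m-t|)\leq C_\mu\sqrt m$. Given $U$, each of $X(T_m)$ and $X(t)$ determines the other. The longer observation consists of the shorter one followed by known values, possibly with independent noise. The two entropies therefore agree after conditioning on $U$, and this conditioning lowers each by at most $H(U)$.
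\end{proof}

\end{document}
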